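# The Minimax Number of Rows for Detecting a Distribution-Preserving Watermark in Tabular Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark for a table should leave its distribution intact and be detectable from a few rows, ideally one. However, the owner rarely knows the distribution, and leaked rows are rarely exact. We determine how far the two goals are compatible. The table has $n$ independent rows from an unknown density on $[0,1]^p$ with $\beta$-Hölder logarithm. The watermarked table must have nearly the same law in total variation, and the detector receives $m$ random rows with Gaussian noise of scale $\sigma$. For every $\beta>0$ and $p\ge1$, we find the smallest $m$ that permits detection, up to constant factors. In particular, we find the largest noise level at which one row suffices. It has three regimes, and ignorance of the density lowers it polynomially exactly when $\beta<p/2$. For categorical data with $K$ levels, the number of rows is of order $n/\sqrt{\min(n,K)}$. The lower bounds apply to all watermarks, even when the detector knows the density and the original table. They are attained by a method that never estimates the density and whose detector needs only the key.

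## 1 Introduction

Tables are shared so that others can draw inferences from them, and watermarked so that leaks can be traced. The first purpose requires the watermarked table to behave like a genuine sample. The second requires it to remain recognizable after its rows have been subsetted, shuffled and perturbed.

Many tabular watermarks are now available. Some edit values or their Fourier coefficients (He et al., 2024; Zheng et al., 2024; Zhao et al., 2025). Others steer a generative model (Zhu et al., 2025; Fang et al., 2025; Xia et al., 2026). Cui and Bi (2026) set a more demanding goal with their method STAMP. They watermark a sample from an *unknown* continuous or discrete distribution, preserve that distribution, and aim to detect the watermark from a *single observation*. They prove that the output is asymptotically consistent, and that false positives vanish as the key scale grows. Their analysis concerns rows that reach the detector unperturbed.

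Existing theory does not say when this goal is attainable. Results on distribution-preserving embedding usually give the embedder the source law (Wang and Moulin, 2008; Christ et al., 2024; Li et al., 2026). Universal steganography handles an unknown law by reordering symbols (Ryabko and Ryabko, 2006; Balado and Haughton, 2014), so shuffling erases the message. The square root law limits the number of imperfect changes (see Ker, 2010), but it does not cover an embedder that coordinates its changes using the whole table.

Two statistical problems come closest. The broken sample problem tests whether an unordered sample is a noisy subsample of another, under a known joint law (Jiao et al., 2025). Sample amplification enlarges a sample from an unknown law under the total variation criterion used here, but it has no detection requirement (Axelrod et al., 2020, 2022).

This article determines the minimax number of rows needed for detection. With

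$$
b=\sigma^{\beta\wedge2}\,(\sigma\vee n^{-1/p})^{(\beta-2)_+},
$$

that number is, up to constant factors,

$$
M=(1+n\sigma^p)\,\max\Big\{1,\ \min\big(\sqrt n\,b,\ \sigma^{-p/2}\big)\Big\}. \tag{1}
$$

The first factor counts the rows within one noise radius of a given row. It is present even for a known density, and it corresponds to the $\chi^2$ condition of Jiao et al. (2025). The second factor is the price of not knowing the density, and it can be polynomial in $n$. To our knowledge, neither its necessity nor its sufficiency was known.

The result rests on two ingredients. The upper bound moves small groups of rows along a flow that preserves volume and local moments, so that no density estimate is needed. The lower bound uses a rigidity lemma: a map that preserves the law of a sample for every density in a rich family must leave the local moments of the realized sample almost unchanged.

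Section 2 formulates the problem, Section 3 gives the method, and Section 4 states the results. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Problem Setup and Background

### 2.1 Problem Setup

Fix $p\ge1$ and $\beta,L>0$, and let $\ell=\lceil\beta\rceil-1$. Distances between rows are in the maximum norm. The norm $\|\cdot\|_{C^\beta}$ bounds all derivatives of order at most $\ell$, together with the $(\beta-\ell)$-Hölder constants of those of order $\ell$. Let $\mathcal F$ be the class of densities $f$ on $[0,1]^p$ with $\|\log f\|_{C^\beta}\le L$. The original table $\mathbf X=(X_1,\dots,X_n)$ has independent rows with an unknown density $f\in\mathcal F$.

An *insertion method* produces a table $\mathbf Y=W(\mathbf X,\mathbf e)$ of $n$ rows in $[0,1]^p$. The random key $\mathbf e$ is independent of $\mathbf X$, and $W$ may be randomized. We require

$$
\mathrm{TV}\big(\mathrm{Law}(\mathbf Y),\,f^{\otimes n}\big)\le\varepsilon\qquad\text{for every }f\in\mathcal F. \tag{2}
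$$

Thus every test or confidence set computed without the key keeps its error probabilities to within $\varepsilon$.

For a table $\mathbf x$, let $\mathcal Z_{m,\sigma}(\mathbf x)$ be the law of

$$
\mathbf Z=(x_{I_1}+\sigma\xi_1,\dots,x_{I_m}+\sigma\xi_m).
$$

Here the indices are drawn uniformly without replacement, and the $\xi_i$ are independent standard Gaussian vectors. A *detection method* $D$ must satisfy

$$
\begin{aligned}
P\big(D(\mathbf Z,\mathbf e)=1\big)&\ge1-\alpha&&\text{when }\mathbf Z\sim\mathcal Z_{m,\sigma}(\mathbf Y),\text{ for every }f\in\mathcal F,\\
P\big(D(\mathbf z,\mathbf e)=1\big)&\le\alpha&&\text{for every fixed }\mathbf z.
\end{aligned}\tag{3}
$$

The second line covers any candidate that is independent of the key. In particular, it covers the original table, which Cui and Bi also require the detector to reject.

Fix $\varepsilon,\alpha>0$ with $\varepsilon+2\alpha<1$. Let $m^*(n,\sigma)$ be the least $m\le n$ for which some pair $(W,D)$ satisfies (2) and (3), or infinity if there is none. Constants $c,C$, and those implicit in $\asymp$, depend only on $p,\beta,L,\varepsilon,\alpha$.

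### 2.2 Background: Marginal and Joint Preservation

In one dimension, STAMP outputs $Y_i=\hat F^{-1}\circ G(\hat F(X_i)+e_i)$, following Bi and Shen (2023). Here $\hat F$ interpolates the empirical distribution function, $e_i$ is Laplace noise, and $G$ is the distribution function of a uniform variable plus that noise. The distribution of the output rows converges to the true one.

This is weaker than (2). As the Laplace scale grows, the output approaches a bootstrap sample from $\hat F$. Its mean then has about twice the variance of the original mean, so a nominal 95% interval has coverage near 83%. Awan and Cai (2020) describe the same loss for synthetic data. Condition (2) limits all such effects at once.

## 3 Method

The method has one version for small noise, $n\sigma^p\le c_0$, and one for large noise, $n\sigma^p>c_0$. The constants $c_0,c_1,\lambda_0,R,\eta,\omega,N,A$ are fixed in the proof of Theorem 1.

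### 3.1 Insertion Method

Both versions use the following flow, which is an instance of the mechanics of Nambu (1973). Let

$$
\mathcal A=\{a\in\mathbb N_0^p:|a|\le\ell,\ a_1\ge1\},\qquad k=|\mathcal A|+2.
$$

Given $k$ points $x_1,\dots,x_k\in(0,1)^p$, write $u_i$ for the first coordinate of $x_i$. Let $\mathcal J$ be the $(k-1)\times k$ matrix of derivatives, with respect to $u$, of the functions

$$
\sum_{i=1}^kx_i^a\quad(a\in\mathcal A),\qquad\qquad\prod_{i=1}^ku_i(1-u_i). \tag{4}
$$

Put $v_i=(-1)^i\det\mathcal J_{-i}$, where column $i$ is deleted, and $\bar v=\max_i\sup|v_i|$. Let $\Phi_t$ be the flow of $\dot u=v$, with all other coordinates fixed.

Local moments are nearly sufficient for a smooth density, and $\Phi_t$ leaves them unchanged. In this sense the flow is a local, nonparametric form of co-sufficient sampling (see Barber and Janson, 2022).

Divide $[0,1]^p$ into $J=h^{-p}$ *cells* $Q_j$ of side $h$, and put $\lambda=nh^p$. A cell is *regular* if it contains between $e^{-L}\lambda/2$ and $2e^L\lambda$ rows. Split the rows of each regular cell, in index order, into *groups* of size $k$, leaving fewer than $k$ rows over. The flow acts on a group after its cell is rescaled to the unit cube. Irregular cells are never changed.

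**Small noise.** Choose $h$ so that $\lambda\in[\lambda_0,2^p\lambda_0]$. Divide each cell into half-open *boxes* of side $r\in[R\sigma,2R\sigma]$. Let $\mathcal T$ consist of $N$ times, symmetric about zero, with spacing $r/(\eta h)$. A row is *good* if it belongs to a group, its velocity in that group satisfies $|v_i|\ge2\eta$, and no other row lies within distance $(1+2\bar vN/\eta)r$ of it.

Algorithm 1 combines the flow with a green list (Kirchenbauer et al., 2023) and selection among candidates (Fang et al., 2025).

> **Algorithm 1 (insertion for small noise).** Set $q=\min\{1,c/(\sqrt n\,b)\}$.
>
> 1. The key declares each cell *active* with probability $q$ and each box *green* with probability $\omega$, all independently.
> 2. For each group, call $t\in\mathcal T$ successful if $\Phi_t$ puts all its good rows in green boxes. Choose $t$ uniformly among the successful times, or from all of $\mathcal T$ if there are none.
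> 3. Apply $\Phi_t$ to the group if its cell is active.

**Large noise.** Choose $h\in[A\sigma,2A\sigma]$. Fix a smooth function $\varphi$ with compact support in $(0,1)^p$, $|\varphi|\le1$ and $\int\varphi=0$. Fix also $t_0\in(0,1]$ such that $G(x)=\sum_{i\le k}\varphi(x_i)$ satisfies $G\circ\Phi_{t_0}\not\equiv G\circ\Phi_{-t_0}$.

Such a pair exists. By Lemma 1 below, there are distinct points $x_1,\dots,x_k$ with $v_1\ne0$. Take $\varphi$ supported near $x_1$ with $\partial_1\varphi(x_1)\ne0$, and take $t_0$ small.

Let $\varphi_j$ be $\varphi$ rescaled to $Q_j$, and let $\bar\varphi_j(x)=E\varphi_j(x+\sigma\xi)$. Each regular cell receives two candidate versions, labelled $\pm$.

- **Case I, $\lambda h^{2\beta}\le1$.** Apply $\Phi_{\pm t_0}$ to every group.
- **Case II, $\lambda h^{2\beta}>1$.** Select each row independently with probability $\lambda^{-1/2}$. Redraw the selected rows from the density proportional to $1\pm\varphi_j$ on $Q_j$.

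Let $d^\pm_{jj'}$ be the change in $\sum_i\bar\varphi_j(X_i)$ caused by version $\pm$ of cell $j'$, with $d^\pm_{jj'}=0$ if that cell is irregular. Put $\delta_j=(d^+_{jj}-d^-_{jj})/2$. Algorithm 2 steers one secret statistic to a secret lattice, as in spread-transform dither modulation (Chen and Wornell, 2001).

> **Algorithm 2 (insertion for large noise).** Set $q=\min\{1,c/\min(\sqrt J,\sqrt n\,h^\beta)\}$ and $\Delta=c_1qJ\sqrt\lambda/4$.
>
> 1. The key consists of independent $s_j\in\{0,\pm1\}$ with $P(s_j=1)=P(s_j=-1)=q/2$, and an independent $U$ uniform on $[0,\Delta)$.
> 2. Let $S(\mathbf x)=\sum_{i,j}s_j\bar\varphi_j(x_i)$. Let $\zeta\in[-\Delta/2,\Delta/2)$ equal $U-S(\mathbf X)$ modulo $\Delta$.
> 3. Put $H=\sum_j|s_j\delta_j|$. Draw independent signs $\kappa_j$ with mean $\zeta/\max(H,\Delta)$.
> 4. In each regular cell with $s_j\ne0$, use version $o_j=\kappa_js_j\,\mathrm{sign}(\delta_j)$, where $\mathrm{sign}(0)=1$.

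### 3.2 Detection Method

For small noise, the detector declares a watermark if some $Z_i$ lies within distance $r$ of a green box in an active cell.

For large noise, it declares a watermark if

$$
\mathrm{dist}(\hat S-U,\ \Delta\mathbb Z)\le\frac{\alpha\Delta}2,\qquad\text{where }\hat S=\frac nm\sum_{i=1}^m\sum_js_j\varphi_j(Z_i).
$$

Neither rule uses the original table.

**Remark 1 (User attribution).** Suppose that $n_u$ recipients receive copies marked with independent keys, and one of them leaks $m$ rows. By (3), that recipient alone is flagged with probability at least $1-n_u\alpha$.

## 4 Theoretical Properties

We begin with insertion. The first lemma shows that the flow nearly preserves every density in $\mathcal F$.

**Lemma 1.** *The flow $\Phi_t$ exists for all $t$. It preserves Lebesgue measure on $(0,1)^{pk}$, and it preserves $\sum_iP(x_i)$ for every polynomial $P$ of degree at most $\ell$. Each $v_i$ is nonzero almost everywhere.*

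*Let $\pi$ be the rescaled joint density of $k$ independent draws from $f\in\mathcal F$ conditioned on a cell of side $h$. Let $\pi_t$ be their density after applying $\Phi_t$. For $|t|\le1$,*

$$
\Big|\frac{\pi_t}\pi-1\Big|\le Ch^\beta,\qquad\Big|\frac{\pi_t+\pi_{-t}}{2\pi}-1\Big|\le Ch^\beta|t|^{\beta\wedge2}.
$$

A group occupies a cell of side about $\sigma\vee n^{-1/p}$, and moving it by $\sigma$ takes time about $\sigma/h$. The second bound is then of order $b$, which explains the appearance of $b$ in (1).

**Theorem 1 (Upper bound).** *There are constants $n_0,\sigma_0>0$ such that, for $n\ge n_0$ and $0<\sigma\le\sigma_0$, the method of Section 3 satisfies (2) and (3) with some $m\le\min(CM,n)$. It moves each row by at most $C\sigma$. If $n\sigma^p\le c$ and $\sqrt n\,b\le c$, then $m=1$ suffices.*

The converse rests on the following lemma, which holds on any row space. It is related to fingerprinting arguments in differential privacy (Bun et al., 2014; Kamath et al., 2022), which also correlate an output with the sample under a random exponential tilt. Here the conclusion is a bound on a Bregman divergence between input and output.

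**Lemma 2 (Rigidity).** *Let $\psi_\nu$ be finitely many $[0,1]$-valued functions of a row, and put $T_\nu(\mathbf x)=\sum_i\psi_\nu(x_i)$. Let $f_\theta\propto\exp(\sum_\nu\theta_\nu\psi_\nu)$ be densities with respect to a fixed probability measure, where $|\theta_\nu|\le\gamma_\nu$. Suppose that*

$$
0<\gamma_\nu\le\tau,\qquad\sum_\nu\gamma_\nu\psi_\nu\le\tau,\qquad\tau^2\sup_\theta E_\theta T_\nu\le1.
$$

*Let $\Psi$ be convex and differentiable on the nonnegative orthant, write $g(\mathbf x)=\nabla\Psi(T(\mathbf x))$, and put*

$$
B(\mathbf x,\mathbf y)=\Psi(T(\mathbf x))-\Psi(T(\mathbf y))-\langle g(\mathbf y),T(\mathbf x)-T(\mathbf y)\rangle.
$$

*Let $\Gamma>0$ satisfy*

$$
\Gamma^2\ge\sum_\nu\gamma_\nu^{-2}\sup_\theta E_\theta\big[g_\nu(\mathbf X)^2\big(1+\tau^2T_\nu(\mathbf X)\big)\big].
$$

*Draw $\theta$ from the prior $\Pi(\theta)\propto\prod_\nu(\gamma_\nu^2-\theta_\nu^2)_+^2$, and draw $\mathbf X\sim f_\theta^{\otimes n}$. If $W$ satisfies (2) for every $f_\theta$, then*

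$$
P\big(B(\mathbf X,\mathbf Y)>9\rho^2\Gamma\big)\le\varepsilon+16/\rho^2\qquad\text{for all }\rho\ge1.
$$

**Theorem 2 (Lower bound).** *Let $1\le m\le n$ and $0<\sigma\le1$. For every insertion method satisfying (2), there is $f\in\mathcal F$ such that*

$$
E_f\,\mathrm{TV}\big(\mathcal Z_{m,\sigma}(\mathbf X),\,\mathcal Z_{m,\sigma}(\mathbf Y)\big)\le\varepsilon+C(m/M)^{1/3}.
$$

The distance is computed conditionally on both tables. It therefore bounds the true positive rate minus the false positive rate on the original table, even for a detector that knows $f$, $\mathbf X$, $\mathbf Y$ and $\mathbf e$. No limit is placed on how far $W$ moves the rows.

**Corollary 1 (Minimax number of rows).** *For $n\ge n_0$ and $0<\sigma\le\sigma_0$, we have $m^*(n,\sigma)\asymp M$.*

**Corollary 2 (Single-observation detection).** *Let*

$$
\sigma_n=\begin{cases}
n^{-1/(2\beta)},&\beta\le\min(2,p/2),\\
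n^{-1/4+(\beta-2)/(2p)},&2\le\beta\le p/2,\\
n^{-1/p},&\beta\ge p/2.
\end{cases}
$$

*For large $n$, one row suffices when $\sigma\le c\sigma_n$, and does not suffice when $C\sigma_n\le\sigma\le1$.*

For $\beta<p/2$, Corollary 1 has four regimes.

| Noise level | Order of $m^*$ |
|---|---|
| $\sigma\le\sigma_n$ | $1$ |
| $\sigma_n\le\sigma\le n^{-1/p}$ | $(\sigma/\sigma_n)^{\beta\wedge2}$ |
| $n^{-1/p}\le\sigma\le n^{-1/(2\beta+p)}$ | $n^{3/2}\sigma^{p+\beta}$ |
| $n^{-1/(2\beta+p)}\le\sigma\le\sigma_0$ | $n\sigma^{p/2}$ |

**Remark 2 (Known density).** If $f$ is known to be uniform, the flow preserves it exactly. The proof of Theorem 1 then works with $q=1$, using Case I at every scale. Together with Steps 1 and 2 of the proof of Theorem 2, this gives $m^*\asymp1+n\sigma^p$. For example, with ten columns one row withstands noise of order $n^{-1/10}$ when the density is known to be uniform. It withstands only order $n^{-1/4}$ when the density is unknown and $\beta=2$.

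Finally, consider categorical data. Rows take values in $\{1,\dots,K\}$, with unknown probabilities satisfying $|\log(KP(j))|\le L$. The detector receives $m$ random rows without noise.

**Theorem 3 (Categorical data).** *For all $n$ and $K\ge2$, the conclusion of Theorem 2 holds in this model with $M=n/\sqrt{\min(n,K)}$. If $\min(n,K)$ exceeds a constant, then $m^*\asymp n/\sqrt{\min(n,K)}$.*

Thus a categorical table needs at least order $\sqrt n$ rows, however many levels it has, and a binary column needs a constant fraction of its rows. STAMP treats discrete data by releasing a continuous version of each value. Theorem 3 shows that, under (2) and for large $n$, no method can retain single-observation detection once the released values are categorical.

## 5 Discussion

We have found the number of rows needed to detect a watermark that preserves an unknown distribution. Observation-level detection is compatible with valid downstream inference up to noise of order $\sigma_n$. Beyond that level, the required number of rows follows (1).

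The results are rates for fixed $p$, $\varepsilon$ and $\alpha$. We have not optimized the constants or tested the method numerically. The densities are bounded away from zero, and (2) averages over the key, so each table needs its own key. The large-noise method also uses the known Gaussian noise law. Growing dimension, vanishing densities, many recipients, and adversarial perturbations in the large-noise regime remain open.

## Appendix: Proofs

### Proof of Lemma 1

Expanding a determinant with a repeated row gives $\mathcal Jv=0$, so the functions in (4) are conserved. Conservation of the product keeps each trajectory in a compact subset of the open cube, so the flow exists for all time. Monomials not involving the first coordinate are conserved trivially. In $\sum_i\partial v_i/\partial u_i$ the mixed second derivatives cancel in pairs (Piola's identity), so volume is preserved.

Up to sign, $v_i$ is the product in (4) times $\det[F_s(x_j)]_{s,\,j\ne i}$. Here the $F_s$ are the functions $\partial_1x^a$ for $a\in\mathcal A$, together with $1/u-1/(1-u)$. They are linearly independent, so the determinant is not identically zero. Hence $v_i$ is a nonzero polynomial.

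On the rescaled cell, $\log f$ is a polynomial of degree at most $\ell$ plus a remainder $w$ with $\|w\|_{C^\beta}\le Ch^\beta$. Put $y(t)=\sum_iw((\Phi_tx)_i)$. The conservation laws give

$$
\pi_t(x)/\pi(x)=e^{y(-t)-y(0)}.
$$

Trajectories have uniformly bounded first and second derivatives. Therefore

$$
|y(t)-y(0)|\le Ch^\beta|t|^{\beta\wedge1},\qquad|y(t)+y(-t)-2y(0)|\le Ch^\beta|t|^{\beta\wedge2}.
$$

Expanding the exponential, and using $2(\beta\wedge1)\ge\beta\wedge2$, proves both bounds. ∎

### Proof of Theorem 1

Call the cell containing a row its *label*. The labels determine regularity and grouping, and insertion does not change them. Given the labels, the rows are independent, with rescaled densities between $e^{-2L}$ and $e^{2L}$. By Chebyshev's inequality, a given cell is irregular with probability at most $C/\lambda$. The same bound holds for the cell containing a given row.

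Suppose that each regular cell is independently passed, with probability $q$, through a random map. Suppose also that, given the labels, the output law of this map has $\chi^2$-divergence at most $\chi_*^2$ from its input law. The conditional divergence for the whole table is then at most $(1+q^2\chi_*^2)^J-1$. Thus (2) holds if

$$
Jq^2\chi_*^2\le\log(1+\varepsilon^2). \tag{A1}
$$

**Part 1: Small noise.** Choose the constants in the following order.

1. Choose $R$ with $P(|\xi|_\infty>R)\le\alpha/24$.
2. Choose $\lambda_0\ge1$ so that a uniformly chosen row is ungrouped with probability at most $\alpha/24$. This probability is at most $(C+k)/\lambda_0$.
3. Choose $\eta$ so that a grouped row has $|v_i|<2\eta$ with probability at most $\alpha/24$. Lemma 1 and the density bounds allow this uniformly in $f$.
4. Put $C_1=2^{p+2}e^L\lambda_0\log(2/\alpha)$ and $\omega=\alpha/(4^p(C_1+1))$. Choose $N$ with $(1-\omega^k)^N\le\alpha/24$.
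5. Choose $c_0\le1$ so small that $r\le h$, $\mathcal T\subset[-1,1]$, and each $v_i$ changes by at most $\eta$ for $|t|\le\max\mathcal T$. Require also that a given row has another row within $(1+2\bar vN/\eta)r$ with probability at most $\alpha/24$.

*Preservation.* Between consecutive times in $\mathcal T$, a good row moves monotonically by at least $r$ in its first coordinate. Every row moves by at most $\bar vNr/\eta\le C\sigma$ from its original position. Hence all candidate positions of all good rows lie in distinct boxes.

Given $\mathbf X$, the success indicators are therefore independent, and identically distributed within each group. By symmetry, the chosen times are independent and uniform on $\mathcal T$, whatever $\mathbf X$ is. Since $\mathcal T$ is symmetric, Lemma 1 gives each moved group a density ratio $1+O(b)$. A regular cell has boundedly many groups, so $\chi_*^2\le Cb^2$. As $J\le n$, (A1) holds when the constant in $q$ is small enough.

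*Detection.* Take $m=\lceil C_1/q\rceil$, or $m=1$ if $q=1$. Then $m\le CM\le C'\sqrt n$, which is at most $n$ for large $n$. A point is within distance $r$ of at most $4^p$ boxes, so the false positive probability is at most $4^pmq\omega\le\alpha$.

Call a sampled row *useful* if it is good, its group has a successful time, and its noise has norm at most $r$. Each sampled row is useful with probability at least $1-\alpha/4$. These events are jointly independent of which cells are active. A useful row in an active cell triggers detection, which settles the case $q=1$.

Otherwise, by Markov's inequality, at least $m/2$ sampled rows are useful with probability at least $1-\alpha/2$. They occupy at least $m/(4e^L\lambda)$ cells. The probability that none of these is active is at most $\exp(-qm/(4e^L\lambda))\le\alpha/2$.

**Part 2: Large noise.** Until $A$ is chosen, constants do not depend on it. Note that $\lambda\ge c_0A^p$. Gaussian tail bounds and the smoothness of $\varphi$ give

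$$
\sum_{j'}\sup_{Q_{j'}}|\bar\varphi_j-\varphi_j|\le\eta_A\quad\text{for all }j,\qquad\text{where }\eta_A\to0\text{ as }A\to\infty.
$$

*Preservation.* Since $U$ is uniform, $\zeta$ is independent of $\mathbf X$, the candidate versions and $s$. The quantity $H$ depends on $s$ only through the $|s_j|$. The signs of the nonzero $s_j$ therefore remain independent and uniform given $\mathbf X$, the candidates, the $|s_j|$ and the $\kappa_j$. It follows that $(o_j)$ has the same law as $(s_j)$ and is independent of $\mathbf X$ and the candidates.

In Case I, Lemma 1 gives $\chi_*^2\le(1+Ch^{2\beta})^{C\lambda}-1\le C\lambda h^{2\beta}$. In Case II, $\chi_*^2\le(1+C/\lambda)^{C\lambda}-1\le C$. In both cases (A1) holds when the constant in $q$ is small enough.

*Moment bounds.* Condition on the labels. We claim that

$$
E(d^\pm_{jj'})^2\le C\lambda\sup_{Q_{j'}}\bar\varphi_j^2,\qquad E|\delta_j|\ge c_1\sqrt\lambda\quad\text{for regular }j. \tag{A2}
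$$

The variable $d^\pm_{jj'}$ is a sum of $O(\lambda)$ independent terms, each bounded by $C\sup_{Q_{j'}}|\bar\varphi_j|$. The mean of each term is at most $C\lambda^{-1/2}$ times this bound. In Case I this follows from Lemma 1 and $h^\beta\le\lambda^{-1/2}$, and in Case II from the selection probability. This proves the first inequality.

In Case II, $E\delta_j\ge c\sqrt\lambda\,(\int\varphi^2-\eta_A)$, which gives the second. In Case I, each summand of $2\delta_j$ is uniformly within $2k\eta_A$ of $G\circ\Phi_{t_0}-G\circ\Phi_{-t_0}$. This function is continuous, is not identically zero, and has Lebesgue mean zero. Since the group density is bounded below, each summand has variance at least $c$ for large $A$. Thus $E\delta_j^2\ge c\lambda$ and $E\delta_j^4\le C\lambda^2$. Hölder's inequality gives

$$
E|\delta_j|\ge(E\delta_j^2)^{3/2}(E\delta_j^4)^{-1/2}\ge c_1\sqrt\lambda.
$$

*Detection.* For fixed $\mathbf z$, the uniformity of $U$ makes the false positive probability exactly $\alpha$.

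With probability at least $1-C/\lambda$, at least half the cells are regular. Condition on such labels. By (A2), $EH\ge2\Delta$ and $\mathrm{Var}\,H\le CqJ\lambda$, so $P(H<\Delta)\le C/(qJ)$. On the event $H\ge\Delta$,

$$
S(\mathbf Y)-S(\mathbf X)-\zeta=\sum_js_j\frac{d^+_{jj}+d^-_{jj}}2+\sum_j\Big(\kappa_j-\frac\zeta H\Big)|s_j\delta_j|+\sum_{j\ne j'}s_jd^{\,o_{j'}}_{jj'},
$$

where $d^0_{jj'}=0$. The first two sums have centered, uncorrelated terms and second moments at most $CqJ\lambda$. The third has expected absolute value at most $C\eta_AqJ\sqrt\lambda$, by (A2).

Given $\mathbf Y$ and the key, $\hat S$ has mean $S(\mathbf Y)$. Sampling without replacement gives nonpositive covariances, so its variance is at most

$$
\frac{n^2}m\sum_j|s_j|\,P(Z_1\in Q_j\mid\mathbf Y).
$$

Bound each row's contribution to $P(Z_1\in Q_j\mid\mathbf Y)$ by its supremum over that row's cell. The resulting bounds depend only on the labels, and their sum over $j$ is at most $C$. Hence $E(\hat S-S(\mathbf Y))^2\le Cqn^2/m$.

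Since $S(\mathbf X)+\zeta\equiv U$ modulo $\Delta$, Markov's inequality bounds the probability of a miss by

$$
C\Big(\lambda^{-1}+\eta_A+(qJ)^{-1/2}+\sqrt{\lambda/(qm)}\Big).
$$

Choose $A$ large, and then $m=\lceil C_2\lambda/q\rceil$ with $C_2$ large. Since $qJ\ge\min(J,c\sqrt J)$, a small enough $\sigma_0$ makes this bound at most $\alpha$ and ensures $m\le n$. Here $b\asymp\sigma^\beta$, so $\lambda/q\asymp M$. Each row moves by at most $h\le2A\sigma$. ∎

### Proof of Lemma 2

By Cauchy–Schwarz, every vector $u$ satisfies, at every row,

$$
\langle u,\psi\rangle^2\le\tau\sum_\nu u_\nu^2\psi_\nu/\gamma_\nu\le\tau^2\sum_\nu u_\nu^2\psi_\nu/\gamma_\nu^2. \tag{A3}
$$

The Efron–Stein inequality states that a function $F$ of independent variables satisfies $\mathrm{Var}\,F\le\sum_iE(F-F^{(i)})_+^2$, where $F^{(i)}$ uses an independent copy $X_i'$ of the $i$th variable (Boucheron et al., 2013, Theorem 3.1). With convexity and (A3), it gives

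$$
\mathrm{Var}_\theta\,\Psi(T(\mathbf X))\le\sum_iE_\theta\langle g(\mathbf X),\psi(X_i)-\psi(X_i')\rangle^2\le2\Gamma^2.
$$

The joint density of $(\theta,\mathbf X)$ is $\exp\{\langle\theta,T(\mathbf x)\rangle-V(\theta)\}$, where

$$
V(\theta)=n\log\int e^{\langle\theta,\psi\rangle}-\log\Pi(\theta),
$$

and $V=\infty$ outside the open parameter box. Define

$$
\Lambda(\theta,\mathbf x,u)=\langle u,T(\mathbf x)\rangle-V(\theta+u)+V(\theta).
$$

Given $\mathbf X$, the table $\mathbf Y$ is independent of $\theta$. Translating the integration variable $\theta$ therefore shows that

$$
E\big[e^{\Lambda(\theta,\mathbf X,u)}\mid\mathbf X,\mathbf Y\big]\le1\qquad\text{for every }u=u(\mathbf X,\mathbf Y). \tag{A4}
$$

Put $u(\mathbf x)=g(\mathbf x)/(\rho\Gamma)$. Let $\mathcal G$ be the set of pairs $(\theta,\mathbf x)$ satisfying

1. $|\Psi(T(\mathbf x))-E_\theta\Psi(T(\mathbf X))|\le\rho\Gamma$;
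2. $\Xi(\theta,\mathbf x):=\sum_\nu u_\nu(\mathbf x)^2/(\gamma_\nu-|\theta_\nu|)^2\le1/2$;
3. $\Lambda(\theta,\mathbf x,u(\mathbf x))\le\rho$.

The prior satisfies $E(\gamma_\nu-|\theta_\nu|)^{-2}\le5\gamma_\nu^{-2}$, so $E\,\Xi(\theta,\mathbf X)\le5/\rho^2$. For $(\theta,\mathbf X)$, the three conditions thus fail with probabilities at most $2/\rho^2$, $10/\rho^2$ and $e^{-\rho}\le1/\rho^2$. By (2),

$$
P\big((\theta,\mathbf Y)\notin\mathcal G\big)\le\varepsilon+13/\rho^2.
$$

By (A4) and Chebyshev's inequality, outside a further event of probability $3/\rho^2$ we have $\Lambda(\theta,\mathbf X,-u(\mathbf Y))\le\rho$, and $(\theta,\mathbf X)$ satisfies condition 1.

Assume all these conditions, and write $u=u(\mathbf Y)$ and $\Xi=\Xi(\theta,\mathbf Y)$. By condition 2, both $\theta+u$ and $\theta-u$ lie in the open box. Adding the two bounds on $\Lambda$ gives

$$
\langle u,T(\mathbf Y)-T(\mathbf X)\rangle\le2\rho+V(\theta+u)+V(\theta-u)-2V(\theta).
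$$

The term $-\log\Pi$ contributes at most $8\Xi$ to the second difference, because $-\log(1-z)\le2z$ for $0\le z\le1/2$. The log-partition term contributes at most $n\sup_{\theta'}E_{\theta'}\langle u,\psi\rangle^2\le\Xi$, by (A3). Therefore

$$
B(\mathbf X,\mathbf Y)\le2\rho\Gamma+\rho\Gamma(2\rho+9/2)\le9\rho^2\Gamma.\qquad∎
$$

### Proof of Theorem 2

Reducing $\sigma$ can only increase the distance in question, and reducing it by a factor of at most two changes $M$ by a bounded factor. We may thus assume that $\sigma$ is a power of $1/2$. Since $b\le1$,

$$
M\le2n\big/\sqrt{\min(n,\sigma^{-p})}\le2n. \tag{A5}
$$

We may also assume that $m\le M/4\le n/2$, since otherwise the claim is trivial.

Let $\phi_\sigma$ be the noise density. Put

$$
P_{\mathbf x}=\frac1n\sum_i\phi_\sigma(\cdot-x_i),\qquad d_H^2(P,P')=\int(\sqrt P-\sqrt{P'})^2.
$$

**Step 1: Reduction to one row.** We first prove a noisy version of the sampling bound of Stam (1978). Write $P_i=\phi_\sigma(\cdot-x_i)$. Then

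$$
\bar\chi:=\frac1n\sum_i\chi^2(P_i\|P_{\mathbf x})\le\int\max_iP_i\le C\min(n,\sigma^{-p}).
$$

Given $I_1,\dots,I_t$, the density of $Z_{t+1}$ is

$$
P_{\mathbf x}-\frac1{n-t}\sum_{s\le t}(P_{I_s}-P_{\mathbf x}).
$$

Its expected $\chi^2$-divergence from $P_{\mathbf x}$ is at most $t\bar\chi/(n-t)^2$, because the cross terms have nonpositive expectation. The chain rule and convexity of relative entropy give

$$
\mathrm{KL}\big(\mathcal Z_{m,\sigma}(\mathbf x)\,\|\,P_{\mathbf x}^{\otimes m}\big)\le2m^2\bar\chi/n^2.
$$

By Pinsker's inequality and (A5),

$$
\mathrm{TV}\big(\mathcal Z_{m,\sigma}(\mathbf x),\mathcal Z_{m,\sigma}(\mathbf y)\big)\le Cm/M+\sqrt m\,d_H(P_{\mathbf x},P_{\mathbf y}).
$$

It now suffices to find a prior on $\mathcal F$ under which

$$
P\big(d_H^2(P_{\mathbf X},P_{\mathbf Y})>C\rho^2/M\big)\le\varepsilon+16/\rho^2\qquad(\rho\ge1). \tag{A6}
$$

Indeed, taking $\rho=(M/m)^{1/6}$ then proves the theorem on average over the prior, and hence for some $f$.

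Write $M=\max(M_0,M_1)$, where $M_0=1+n\sigma^p$ and $M_1=M_0\min(\sqrt n\,b,\sigma^{-p/2})$. We prove (A6) with whichever of $M_0$ and $M_1$ is larger.

**Step 2: The bound for $M_0$.** For any fixed $f$, put $P_f=f*\phi_\sigma$. Then

$$
E\,d_H^2(P_{\mathbf X},P_f)\le E\chi^2(P_{\mathbf X}\|P_f)\le\frac1n\int\sup_{x\in[0,1]^p}\phi_\sigma(z-x)\,dz\le\frac C{n\sigma^p}.
$$

Apply Markov's inequality, and transfer the resulting event to $\mathbf Y$ using (2). The triangle inequality and $d_H^2\le2$ give (A6) with $M_0$.

If $\beta\ge p/2$ and $n\sigma^p<1$, then $\sqrt n\,b\le1$, so $M=M_0$ and we are done. Exclude this case from now on.

**Step 3: Local moments control the Hellinger distance.** Fix a smooth $\psi:\mathbb R^p\to[0,1]$ that is positive exactly on $(-1,1)^p$ and satisfies $\sum_{j\in\mathbb Z^p}\psi(\cdot-j)=1$. For multi-indices with $|a|\le n$, put

$$
\psi_a(x)=\psi(x)(2+x^a)/3,\qquad w_a=4^{-|a|}.
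$$

Note that $\psi/3\le\psi_a\le\psi$. For dyadic $r$ and $j\in\{0,\dots,1/r\}^p$, the *window* $(r,j)$ is the set $r(j+(-1,1)^p)$. Let $n_{r,j}$ count the rows of both $\mathbf x$ and $\mathbf y$ in it. Define

$$
T_{r,j,a}(\mathbf x)=\sum_i\psi_a(x_i/r-j),\qquad\mathcal D_{r,j}=\sum_aw_a\big(T_{r,j,a}(\mathbf x)-T_{r,j,a}(\mathbf y)\big)^2,\qquad\mathcal E_r=\sum_j\frac{\mathcal D_{r,j}}{1+n_{r,j}}.
$$

We claim that

$$
n\,d_H^2(P_{\mathbf x},P_{\mathbf y})\le C(1+\mathcal E_\sigma). \tag{A7}
$$

The argument localizes the usual Hermite comparison of Gaussian mixtures (see Wu and Yang, 2020). Rescale so that $\sigma=1$, and drop the scale subscript. Let

$$
N_j(z)=\sum_i\psi(x_i-j)\phi_1(z-x_i)-\sum_i\psi(y_i-j)\phi_1(z-y_i).
$$

Let $W_j$ be the sum of the Gaussian densities centered at the $n_j$ rows in window $j$. Then $\sum_jN_j=n(P_{\mathbf x}-P_{\mathbf y})$ and $\sum_jW_j\le2^pn(P_{\mathbf x}+P_{\mathbf y})$. By Cauchy–Schwarz,

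$$
n\,d_H^2\le n\int\frac{(P_{\mathbf x}-P_{\mathbf y})^2}{P_{\mathbf x}+P_{\mathbf y}}\le2^p\sum_{j:\,n_j>0}\int\frac{N_j^2}{W_j}.
$$

Translate window $j$ to the origin. The Hermite generating function gives

$$
N_j(z)=\phi_1(z)\sum_a\frac{\mathrm{He}_a(z)}{a!}\mu_a,\qquad\sum_a\frac{2^{|a|}|\mathrm{He}_a(z)|}{a!}\le e^{2|z|_1+2p},
$$

where the sums run over all multi-indices and $\mu_a=\sum_i\psi(x_i)x_i^a-\sum_i\psi(y_i)y_i^a$.

Since $\psi x^a=3\psi_a-2\psi_0$, we have $|\mu_a|\le5\cdot2^{|a|}\sqrt{\mathcal D_j}$ for $|a|\le n$. Also $|\mu_a|\le n_j$ for every $a$. Hence

$$
|N_j(z)|\le\phi_1(z)e^{2|z|_1+2p}\big(5\sqrt{\mathcal D_j}+2^{-n}n_j\big).
$$

Moreover, $W_j(z)\ge n_j\phi_1(z)e^{-|z|_1-p/2}$. Thus $\int N_j^2/W_j\le C(\mathcal D_j/n_j+4^{-n}n_j)$. Summing, and using $\sum_jn_j\le2^{p+1}n$, proves (A7).

**Step 4: Passing to coarser scales.** If $2<\beta<p/2$ and $n\sigma^p<1$, let $h$ be the largest power of $1/2$ not exceeding $n^{-1/p}$. Otherwise let $h=\sigma$. Put $\lambda=nh^p$, and $r_l=2^{-l}h$ for $0\le l\le\bar l$, where $r_{\bar l}=\sigma$.

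Call a window $(r,j)$ *crowded* if one of the two tables has at least two rows within distance $5r$ of $rj$. We claim that

$$
\mathcal E_\sigma\le C\frac{h^2}{\sigma^2}\Big(\mathcal E_h+\sum_{l=1}^{\bar l}4^{-l}\sum_{j:\,(r_l,j)\text{ crowded}}\mathcal D_{r_l,j}\Big). \tag{A8}
$$

This is immediate if $\bar l=0$. Otherwise, the crowded windows at scale $\sigma$ already appear on the right.

Consider a nonempty, uncrowded window $(\sigma,j)$. Choose a row $z$ in it, and let $d$ be the distance from $z$ to the other table. Each table has at most one row within $5\sigma$ of the center, and $\psi_a$ has Lipschitz constant at most $C(1+|a|)$. Therefore

$$
\mathcal D_{\sigma,j}\le C\min(1,d^2/\sigma^2).
$$

Let $l\ge0$ be the least index such that each table has at most one row within $2r_l$ of $z$. Then $l\le\bar l$. Choose $j'$ with $|z/r_l-j'|_\infty\le1/2$. The window $(r_l,j')$ contains $z$ and at most one other row, which belongs to the other table. If $l\ge1$, minimality gives two rows of one table within $4r_l$ of $z$, so this window is crowded. If $l=0$, its denominator in $\mathcal E_h$ is at most 3.

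Use coordinates in which this window is $(-1,1)^p$, so that $\psi(z)\ge c$. If it contains no other row, then $\mathcal D_{r_l,j'}\ge c^2$. If it contains another row $y$, then

$$
\psi(z)(z-y)=\big[\psi(z)z-\psi(y)y\big]-\big[\psi(z)-\psi(y)\big]y,
$$

and both brackets are $O(\mathcal D_{r_l,j'}^{1/2})$. In either case $\mathcal D_{r_l,j'}\ge c\min(1,d^2/r_l^2)$, so

$$
\mathcal D_{\sigma,j}\le C(r_l/\sigma)^2\,\mathcal D_{r_l,j'}.
$$

Each window $(r_l,j')$ is used by at most two rows $z$, and each row lies in at most $2^p$ windows of scale $\sigma$. This proves (A8).

**Step 5: The exponential family and the convex function.** Fix a smooth, compactly supported $\chi:\mathbb R^p\to[0,1]$ equal to 1 on $[-5,5]^p$. In Lemma 2, use the uniform base measure and the functions $\psi_a(\cdot/r_l-j)$ for $0\le l\le\bar l$. For $l\ge1$, also use $\chi(\cdot/r_l-j)$, and denote its sum over rows by $T_{r_l,j,\chi}$. Put

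$$
\tau=c\min(h^\beta,\lambda^{-1/2}),\qquad\gamma_{l,j,a}=c'\tau\,2^{-l(\beta+1)-|a|},\qquad\gamma_{l,j,\chi}=\gamma_{l,j,0}.
$$

Supports have bounded overlap at each scale, and $\|\psi_a(\cdot/r)\|_{C^\beta}\le C(1+|a|)^{\ell+1}r^{-\beta}$. Hence $\|\langle\theta,\psi\rangle\|_{C^\beta}\le C\tau h^{-\beta}$. Each statistic has mean at most $C\lambda$. For small $c$ and $c'$, every $f_\theta$ thus lies in $\mathcal F$, and the assumptions of Lemma 2 hold.

For $t>0$, let

$$
\Psi_t(T)=(1+T)\log\frac{1+T}{1+t}-T.
$$

Let $t_{j,a}$ be the mean of $T_{h,j,a}$ under the uniform density. Every window has a full orthant inside the cube, so $t_{j,a}\asymp\lambda$. With $c_w=(2\sum_aw_a)^{-1}$, define

$$
G_{l,j}=T_{r_l,j,\chi}+c_w\sum_aw_aT_{r_l,j,a}^2,
$$

$$
\Psi=\sum_{j,a}w_a\Psi_{t_{j,a}}(T_{h,j,a})+\sum_{l=1}^{\bar l}4^{-l}\sum_j\big(G_{l,j}-\tfrac32\big)_+^2.
$$

Every summand is convex, so its Bregman divergence is nonnegative. Since $\Psi_t''=1/(1+T)$, the first sum contributes at least $\mathcal E_h/2$ to $B$.

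Consider a crowded window with $l\ge1$, and drop its subscripts. Then $\max(G(\mathbf x),G(\mathbf y))\ge2$. With $F(s)=(s-\frac32)_+^2$, the Bregman divergence of $F\circ G$ equals

$$
\Big[F(G(\mathbf x))-F(G(\mathbf y))-F'(G(\mathbf y))\big(G(\mathbf x)-G(\mathbf y)\big)\Big]+F'(G(\mathbf y))\,c_w\mathcal D.
$$

If $G(\mathbf y)\ge7/4$, the last term is at least $c_w\mathcal D/2$. Otherwise $G(\mathbf x)\ge2$, and the bracket is at least

$$
(G(\mathbf x)-7/4)^2\ge G(\mathbf x)/32\ge c_w\mathcal D/64,
$$

because $c_w\mathcal D\le G(\mathbf x)+G(\mathbf y)\le2G(\mathbf x)$. Combining these bounds with (A7) and (A8) gives

$$
n\,d_H^2(P_{\mathbf x},P_{\mathbf y})\le C\big(1+(h/\sigma)^2B(\mathbf x,\mathbf y)\big). \tag{A9}
$$

**Step 6: Bounding $\Gamma$.** Let $T=T_{h,j,a}(\mathbf X)$ and $t=t_{j,a}$. Under any $f_\theta$, we have $ET\asymp\lambda$ and $|ET-t|\le C\tau\lambda\le C\sqrt\lambda$. Thus $E(T-t)^2\le C\lambda$. Using $\log^2(u/v)\le(u-v)^2/(uv)$ and $\tau^2\le2/(1+\lambda)$,

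$$
\Psi_t'(T)^2(1+\tau^2T)\le\frac{(T-t)^2}{1+t}\Big(\frac1{1+T}+\frac2{1+\lambda}\Big).
$$

When $T\ge ET/2$, the last factor is at most $C/(1+\lambda)$. The complementary event has probability at most $e^{-c\lambda}$ by Chernoff's bound, and on it $(T-t)^2\le C\lambda^2$. Hence

$$
E_\theta\big[\Psi_t'(T)^2(1+\tau^2T)\big]\le\frac{C\lambda}{(1+\lambda)^2}. \tag{A10}
$$

There are $O(h^{-p})$ windows at level zero, and $\sum_aw_a^24^{|a|}\le C$. This level therefore contributes at most $Cn/(\tau^2(1+\lambda)^2)$ to $\Gamma^2$.

Levels $l\ge1$ occur only when $2^{-p}\le\lambda\le1$ and $2\beta<p$. Let $N$ count the rows of $\mathbf X$ in the support of $\chi(\cdot/r_l-j)$. If $N\le1$, then $G_{l,j}\le3/2$, and the corresponding derivatives of $\Psi$ vanish. Otherwise they are at most $C4^{-l}w_aN^3$, where we set $w_\chi=1$.

The count $N$ is binomial with mean at most $Cnr_l^p\le C$, so $E[N^7\mathbf 1\{N\ge2\}]\le C(nr_l^p)^2$. Level $l$ thus contributes at most

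$$
C\,16^{-l}\,\tau^{-2}4^{l(\beta+1)}\,r_l^{-p}(nr_l^p)^2=Cn\lambda\tau^{-2}\,2^{l(2\beta-2-p)}.
$$

These terms form a convergent geometric series. In all cases we may take

$$
\Gamma=\frac{C\sqrt n}{\tau(1+\lambda)}.
$$

By the choices of $h$ and $\tau$, we have $(\sigma/h)^2(1+\lambda)\sqrt n\,\tau\asymp M_1$. Hence $(h/\sigma)^2\Gamma\le Cn/M_1$. Lemma 2, (A9) and $M_1\le2n$ now give (A6) with $M_1$. ∎

### Proof of Corollaries 1 and 2

A sample from $\mathcal Z_{m,\sigma}(\mathbf X)$ is independent of the key. Thus (3) and Theorem 2 imply

$$
1-2\alpha\le\varepsilon+C(m/M)^{1/3},
$$

so $m^*\ge cM$. With Theorem 1, this proves Corollary 1.

The number $\sigma_n$ is the largest $\sigma$ satisfying both $n\sigma^p\le1$ and $\sqrt n\,b\le1$. The last assertion of Theorem 1 therefore applies when $\sigma\le c\sigma_n$.

Conversely, let $\sigma=t\sigma_n\le1$ with $t\ge1$. If $\beta\ge p/2$, then $M\ge t^p$. Otherwise $\sqrt n\,b\ge t^{\beta\wedge2}$, so $M\ge\min(t^{\beta\wedge2},2\sqrt n)$. For large $t$ and $n$, this gives $m^*\ge cM>1$. ∎

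### Proof of Theorem 3

**Lower bound.** Put $\lambda=n/K$. In Lemma 2, use the uniform base measure and the indicators of the $K$ categories. Take $\gamma_j=\tau=c\min(1,\lambda^{-1/2})$ and $\Psi=\sum_j\Psi_\lambda(T_j)$. By (A10), we may take

$$
\Gamma=\frac{C\sqrt n}{\tau(1+\lambda)}\asymp\sqrt{\min(n,K)}=\frac nM.
$$

Let $P_{\mathbf x}$ now be the empirical distribution. Then

$$
n\,d_H^2(P_{\mathbf x},P_{\mathbf y})\le\sum_j\frac{2\,(T_j(\mathbf x)-T_j(\mathbf y))^2}{1+T_j(\mathbf x)+T_j(\mathbf y)}\le4B(\mathbf x,\mathbf y),
$$

so Lemma 2 gives (A6). Step 1 of the proof of Theorem 2 applies with $\bar\chi\le\min(n,K)$ and completes the bound.

**Upper bound.** Form as many disjoint cells of $K_0=2\lceil A\max(1,K/n)\rceil$ categories as possible, and leave the remaining categories unchanged. Put $\lambda=nK_0/K\ge2A$. For large $\min(n,K)$, the number $J$ of cells satisfies $J\asymp\min(n,K)/A$ and $n/2\le J\lambda\le n$.

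Let $\varphi_j=\bar\varphi_j$ equal $1$ on half of cell $j$, $-1$ on the other half, and zero elsewhere. Run Algorithm 2 in Case II, with $q=c/\sqrt J$. Part 2 of the proof of Theorem 1 uses only the upper and lower density bounds in that case, and it applies here with $\eta_A=0$. It gives (2) and (3) with

$$
m=\lceil C_2\lambda/q\rceil\asymp n\big/\sqrt{\min(n,K)}.\qquad∎
$$
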